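# A Sharp Lower Bound for Black-Box Regularized HSS-Type Iterations for Tikhonov Regularization

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The special regularized HSS (SRHSS) iteration solves the augmented system of Tikhonov regularization through inner systems that contain a free regularization matrix. This paper determines how much that freedom can give when the matrix $A$ is accessed only through products and exact inner solves. The regularizers may be dense, nonsymmetric or nonlinear, and may be chosen adaptively and at random, provided that their Jacobians are bounded and uniformly positive definite. Let $A$ be square and Gaussian, and let the number of steps and the conditioning parameters be at most a small power of the dimension. We prove that, with high probability, the relative error is bounded below by an explicit product. Each inner solve contributes the factor $|d_*-d|/(1-d_*d)-o(1)$, where $d_*$ and $d$ are the normalized degrees of freedom of the Tikhonov problem and of the inner problem. Under prescribed lower bounds on the inner regularization, scalar matrices attain this product. Over all matrices of bounded norm and large dimension, they achieve the minimax error within a factor of two.**

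*Index Terms*—**regularized Hermitian and skew-Hermitian splitting, Tikhonov regularization, lower bound, degrees of freedom, randomized algorithm.**

## I. Introduction

Restoring a blurred and noisy image leads to an ill-conditioned system $Af=g$ with $A\in\mathbb R^{m\times m}$, where $m=n^2$ for an $n\times n$ image. Tikhonov regularization replaces this system by the minimization of $\|Af-g\|^2+\mu^2\|f\|^2$. The minimizer $f^*$ and its residual $e^*=g-Af^*$ form the solution $x^*=(e^*,f^*)$ of

$$(H+S)x=b,\qquad H=\begin{pmatrix}I&0\\0&\mu^2I\end{pmatrix},\quad S=S_A=\begin{pmatrix}0&A\\-A^T&0\end{pmatrix},\quad b=\begin{pmatrix}g\\0\end{pmatrix}.\tag{1}$$

Here $\|\cdot\|$ is the Euclidean or spectral norm. We measure an approximation $\hat f$ by $\mathrm{RES}=\|\hat f-f^*\|/\|f^*\|$.

Bai, Golub and Ng [4] introduced the Hermitian and skew-Hermitian splitting (HSS) iteration, and Lv et al. [14] adapted it to (1). Bai and Benzi [3] added a regularization matrix $Q$ to the splitting. Cui, Peng, Lu and Huang [11] combined these ideas in the SRHSS method and optimized its parameters for $Q=sI$ and $Q=sI+A^TA$. In both cases an iteration solves a system with a matrix $A^TA+\gamma I$. The optimal parameters send $\gamma$ to $\mu^2$, so the inner problem becomes the original one. This leaves the question of what better regularization matrices can achieve while the inner problems stay easier than (1).

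The lower bounds known to us do not answer it. For methods that use only matrix-vector products, Nemirovsky [15] treated the deterministic case and Braverman et al. [9] the randomized case. Dereziński, Epperly and Meyer [13] recently determined the randomized complexity of linear systems within a factor of four, and Shamir [19] gave a short proof of the order of growth. Lower bounds for exact proximal steps appear in [1], [16], [21], where the norm defining the step is fixed in advance. A solve with $A^TA+P$, for a dense $P$ selected by the method, lacks the rotational invariance used in the arguments for randomized methods.

We prove a sharp bound for such solves and for nonlinear ones. It is expressed through the degrees of freedom $\frac1m\operatorname{tr}[A(A^TA+P)^{-1}A^T]$, the trace familiar from generalized cross validation (Theorem 3.5).

One consequence is the following (Theorem 3.6). Suppose that a method accesses $A$ only through $p$ products and $k$ inner solves with uniformly bounded matrices $P_j\succeq\gamma_jI$, where $\gamma_j>\mu^2$. Put $\kappa=1+\sigma^2/\mu^2$, $\kappa_j=1+\sigma^2/\gamma_j$ and

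$$\mathcal E=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{\lceil p/2\rceil}\prod_{j=1}^k\frac{\sqrt\kappa-\sqrt{\kappa_j}}{\sqrt\kappa+\sqrt{\kappa_j}}.\tag{2}$$

As $m\to\infty$, the smallest achievable worst-case RES over $\|A\|\le\sigma$ lies between $(1-o(1))\mathcal E$ and $2\mathcal E$. The upper bound uses only $P_j=\gamma_jI$. The case $k=0$ also removes the factor of four in [13] as the tolerance tends to zero (Corollary 3.7).

The proof draws on several known ideas. Conditioning on the unseen part of a random matrix is standard for product queries [9], [13]. The determinant in Lemma 3.1 is the weight of the Kac–Rice formula [2]. Lemma 3.2 is the usual resolvent computation [17], and Lemma 3.3 uses a standard Gaussian change of variables [20]. The integration-by-parts identities in Lemma 3.4 are of the kind developed for regularized regression by Bellec and Zhang [6], [7]; see [10] for pairs of estimators. Blaschke products are familiar in upper bounds for rational Krylov methods [5], and [18] finds average-case optimal polynomial methods. The new steps are the conditional law of $A$ after adaptive inner solves and an angle inequality that can be applied at every step.

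Section II describes the SRHSS method and the class of methods considered. Section III proves the lower bound and its sharpness. Section IV gives two examples, and Section V concludes.

## II. Brief descriptions of the SRHSS method and of black-box methods

Let $H_1=\operatorname{diag}(I,\mu^2I+Q)$, $H_2=\operatorname{diag}(I,Q)$ and $S_i=H+S-H_i$. The SRHSS iteration [11] is

$$\begin{cases}(\alpha I+H_1)x^{(j+1/2)}=(\alpha I-S_1)x^{(j)}+b,\\ (I+S_2)x^{(j+1)}=(I-H_2)x^{(j+1/2)}+b.\end{cases}\tag{3}$$

Its second coefficient matrix is $\operatorname{diag}(I,P)+S$ with $P=(1+\mu^2)I-Q$. We allow more general inner systems.

Write $\operatorname{sym}R=(R+R^T)/2$ and fix a *level* $\Lambda\ge3$. A matrix $R\in\mathbb R^{2m\times2m}$ is *admissible* if $\operatorname{sym}R\succeq\Lambda^{-1}I$ and $\|R\|\le\Lambda$. In that case, for every $A$,

$$\det(R+S)>0,\qquad\|(R+S)^{-1}\|\le\Lambda.$$

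A *regularizer* is a $C^1$ map $\mathcal R:\mathbb R^{2m}\to\mathbb R^{2m}$ whose Jacobian $D\mathcal R(x)$ is admissible for all $x$. The map $x\mapsto\mathcal R(x)+Sx$ is then strongly monotone, and hence a $C^1$ diffeomorphism of $\mathbb R^{2m}$.

**Definition 2.1:** A *black-box method of level* $\Lambda$ knows $g$ and $\mu$ and learns about $A$ only through two kinds of queries.

- In a *product*, it chooses $x=(x_1,x_2)$ and receives $Sx$, that is, both $Ax_2$ and $A^Tx_1$.
- In an *inner solve*, it chooses a regularizer $\mathcal R$ and receives the exact solution $x$ of $\mathcal R(x)+Sx=0$.

Its queries, its decision to stop and its output $\hat f$ are arbitrary measurable functions of the earlier answers and of a random seed independent of $A$.

For an inner solve with solution $x$, put $R=D\mathcal R(x)$. Its normalized *degrees of freedom* are

$$d=\frac1{2m}\operatorname{tr}\left[S(R+S)^{-1}\right].$$

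We say that the solve has *floor* $\gamma$ if $\operatorname{sym}R\succeq\operatorname{diag}(\beta_1I,\beta_2I)$ for some $\beta_1,\beta_2\ge\Lambda^{-1}$ with $\beta_1\beta_2\ge\gamma$.

For example, $\mathcal R(x)=\operatorname{diag}(I,P)x-r$ gives a system with the matrix $A^TA+P$. Then $d=\frac1m\operatorname{tr}[A(A^TA+P)^{-1}A^T]$, and $P\succeq\gamma I$ gives floor $\gamma$. The choice $\mathcal R(x)=(x_1-h,\nabla\varphi(x_2))$ minimizes $\frac12\|Af-h\|^2+\varphi(f)$. Thus smooth strongly convex penalties, such as smoothed total variation plus a quadratic term, are included.

An inner solve also reveals $Sx=-\mathcal R(x)$. Hence $k$ steps of (3) require $k$ solves and at most two initial products, provided that $\operatorname{diag}(I,P)$ is admissible and $Q$ is selected without other access to $A$. The choice $Q=sI+A^TA$ is covered too. Its first half-step is a solve with $P=(\alpha+\mu^2+s)I$, which supplies the product needed to update $f$ in the second.

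Throughout, $G$ is an $m\times m$ matrix with independent $N(0,1/m)$ entries. We use three standard facts.

**(G1)** If $F$ is $L$-Lipschitz in the Frobenius norm, then $\mathbb Ee^{t(F(G)-\mathbb EF(G))}\le e^{t^2L^2/(2m)}$ for all real $t$ [8].

**(G2)** $\Pr(\|G\|\ge2+t)\le e^{-mt^2/2}$ for $t>0$ [12].

**(G3)** The empirical eigenvalue distribution of $GG^T$ converges in probability to the law with density $\frac1{2\pi}\sqrt{(4-\lambda)/\lambda}$ on $(0,4)$ [17].

Finally, define

$$\delta(\gamma)=\frac{\sqrt{\gamma+4}-\sqrt\gamma}{\sqrt{\gamma+4}+\sqrt\gamma},\qquad\delta_*=\delta(\mu^2),\qquad\varrho(d,\tilde d)=\frac{|d-\tilde d|}{1-d\tilde d}.$$

The number $\delta(\gamma)$ is the root in $(0,1)$ of $\gamma\delta=(1-\delta)^2$, and it decreases with $\gamma$.

## III. The lower bound and its sharpness

Until the end of Theorem 3.5, let $\Lambda=m^c$, where $c>0$ is a small absolute constant and $m$ is large. The letter $C$ denotes absolute constants that do not depend on $c$. We write $X\lesssim Y$ for the additive estimate $X\le Y+\Lambda^Cm^{-1/4}$, and $X\approx Y$ if also $Y\lesssim X$. Only finitely many constants occur, and we choose $c$ so that $\Lambda^C\le m^{1/100}$ for all of them. A statement holds *typically* if it fails with probability at most $Ce^{-\sqrt m/10}$.

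Suppose that $A^T$ is known on a subspace $\mathcal V_1$ and $A$ on a subspace $\mathcal V_2$, each of dimension at most $\Lambda$. Let $\Pi_i$ be the orthogonal projector onto $\mathcal V_i^\perp$, and let $\Pi=\operatorname{diag}(\Pi_1,\Pi_2)$. Then $A_0=A-\Pi_1A\Pi_2$ is known. The matrices consistent with this information form an affine space, which we call a *slice*. Let $\nu$ be the law on it of

$$A=A_0+\Pi_1G\Pi_2.\tag{4}$$

Since $\Pi_1(A-G)\Pi_2=0$, the rank of $A-G$ is at most $2\Lambda$.

If the solution of an inner solve satisfies $\Pi x=0$ for one matrix of the slice, the same $x$ is the solution for all of them. We then call the regularizer *idle*. An idle solve gives no information. For any other regularizer, $\Pi x\ne0$ throughout the slice.

We first describe what a method can know about a Gaussian matrix.

**Lemma 3.1:** Let $A$ have the law of $G$, and fix the seed of a method of level $\Lambda$ with at most $\Lambda$ queries. The answers can be supplemented with extra information so that the following hold.

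(i) A product or a non-idle solve, with vector $x$, adds a unit vector $v_i\perp\mathcal V_i$ to each $\mathcal V_i$. Here $v_i=\Pi_ix_i/\|\Pi_ix_i\|$ whenever $\Pi_ix_i\ne0$.

(ii) After each query, the conditional law of $A$ is proportional to $W\nu$. Here $\nu$ belongs to the current slice, and $W(A)=\prod_j\det(R_j+S_A)$, with the product over the non-idle solves so far.

(iii) An event of $\nu$-probability $\eta$ has conditional probability at most $e^{4\Lambda^4}\sqrt\eta$.

*Proof.* We prove (i) and (ii) by induction, starting from $\mathcal V_1=\mathcal V_2=\{0\}$ and $W=1$. For fixed unit vectors $v_i\perp\mathcal V_i$, conditioning $\nu$ on $A^Tv_1$ and $Av_2$ gives the law $\nu'$ of the smaller slice, because orthogonal components of $G$ are independent. The same conditioning turns $W\nu$ into a multiple of $W\nu'$. This settles products, where $v_i$ is chosen by any measurable rule if $\Pi_ix_i=0$. Idle solves change nothing.

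For a non-idle solve, draw an independent standard Gaussian vector $\xi\in\mathbb R^{2m}$. For $\epsilon>0$, let $x_\epsilon$ solve $\mathcal R(x)+Sx=\epsilon\xi$. Given $A$, this vector has density

$$\varphi_\epsilon\big(\mathcal R(x)+Sx\big)\,\det\big(D\mathcal R(x)+S\big),\tag{5}$$

where $\varphi_\epsilon$ is the density of $\epsilon\xi$. Both halves of $\Pi x_\epsilon$ are therefore nonzero almost surely. Let $v_{1,\epsilon},v_{2,\epsilon}$ be their normalizations, and put

$$O_\epsilon=(x_\epsilon,\ v_{1,\epsilon},\ v_{2,\epsilon},\ A^Tv_{1,\epsilon},\ Av_{2,\epsilon}).$$

By Bayes' formula, the law of $A$ given $x_\epsilon=x$ is proportional to (5) times $W\nu$. Now condition also on $A^Tv_{1,\epsilon}$ and $Av_{2,\epsilon}$. The vector $Sx$ is constant on the smaller slice, so the first factor of (5) cancels. Thus the law of $A$ given $O_\epsilon$ is

$$\mathcal K(O_\epsilon)\ \propto\ \det\big(D\mathcal R(x_\epsilon)+S\big)\,W\nu'.$$

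The kernel $\mathcal K$ does not depend on $\epsilon$, and it is weakly continuous in its argument. Indeed, the affine map (4) defining $\nu'$ depends continuously on that argument, and the weight is a positive polynomial in $A$ with continuously varying coefficients.

As $\epsilon\downarrow0$, we have $x_\epsilon=x+\epsilon(R+S)^{-1}\xi+o(\epsilon)$, where $x$ is the true answer. Both halves of $\Pi(R+S)^{-1}\xi$ are nonzero almost surely. Hence $O_\epsilon$ converges almost surely to some $O=(x,v_1,v_2,A^Tv_1,Av_2)$, with $v_i$ as in (i). For bounded continuous $h$ and $\psi$,

$$\mathbb E[h(O_\epsilon)\psi(A)]=\mathbb E\Big[h(O_\epsilon)\int\psi\,d\mathcal K(O_\epsilon)\Big].$$

By dominated convergence the same identity holds for $O$. Revealing $O$ therefore gives (ii).

For (iii), note that $|\operatorname{tr}[(R_j+S)^{-1}S_{\dot A}]|\le2\Lambda\sqrt m\,\|\dot A\|_F$ for every direction $\dot A$. So $\log W$ is $2\Lambda^2\sqrt m$-Lipschitz as a function of $G$. By (G1) and Jensen's inequality,

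$$\mathbb E_\nu W^2\le\exp\big(2\mathbb E_\nu\log W+8\Lambda^4\big)\le e^{8\Lambda^4}(\mathbb E_\nu W)^2.$$

The Cauchy–Schwarz inequality gives (iii). ∎

Next we collect the required trace identities. Let $\tau=\frac1m\operatorname{tr}$. For an admissible $R$, partition $\Gamma=(R+S_A)^{-1}$ into $m\times m$ blocks and put $\omega_i=\tau(\Gamma_{ii})$. We call the pair $(R,A)$ *regular* if

$$\Lambda^{-6}\le\omega_i\le\Lambda,\qquad\tau(A\Gamma_{21})\approx-\tau(A^T\Gamma_{12})\approx\omega_1\omega_2,\qquad\beta_i\omega_i\lesssim1-\omega_1\omega_2\tag{6}$$

for $i=1,2$ and all $\beta_1,\beta_2\ge\Lambda^{-1}$ with $\operatorname{sym}R\succeq\operatorname{diag}(\beta_1I,\beta_2I)$. The constant implicit in (6) is the one supplied by Lemma 3.2. Taking $\beta_i=\Lambda^{-1}$ shows that a regular pair satisfies

$$d\approx\omega_1\omega_2,\qquad\Lambda^{-13}\le d\le1-\Lambda^{-8}.\tag{7}$$

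**Lemma 3.2:** For a fixed slice and a fixed admissible $R$, the pair $(R,A)$ is typically regular under $\nu$.

*Proof.* First let $A=G$. The derivative of $\Gamma$ in the direction $\dot G$ is $-\Gamma S_{\dot G}\Gamma$, and $S\Gamma=I-R\Gamma$. The four traces in (6) are therefore $\Lambda^Cm^{-1/2}$-Lipschitz. By (G1), their standard deviations are at most $\Lambda^C/m$, and typically each is $\approx$ its mean.

Gaussian integration by parts gives

$$\mathbb E[S\Gamma]=\mathbb E[\Omega\Gamma]-\frac1m\mathbb E\left[\begin{pmatrix}0&\Gamma_{21}^T\\\Gamma_{12}^T&0\end{pmatrix}\Gamma\right],\qquad\Omega=\operatorname{diag}(\omega_2I,\omega_1I).$$

Denoting means by bars, we obtain $\mathbb E[S\Gamma]=\bar\Omega\bar\Gamma+Z$ with $\|Z\|\le\Lambda^C/m$. The traces of the two diagonal blocks give the middle relation in (6).

It also follows that $(R+\bar\Omega)\bar\Gamma=I-Z$. If $\operatorname{sym}N\succeq D\succ0$ and $v=Nw$, then

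$$w^TDw\le v^Tw\le(v^TD^{-1}v)^{1/2}(w^TDw)^{1/2},$$

and so $v^TN^{-1}v\le v^TD^{-1}v$. With $N=R+\bar\Omega$ this yields $\bar\omega_1\lesssim(\beta_1+\bar\omega_2)^{-1}$ and $\bar\omega_2\lesssim(\beta_2+\bar\omega_1)^{-1}$. These deterministic inequalities give the last relation in (6), simultaneously for all $\beta_1,\beta_2$.

Finally, $\operatorname{sym}\Gamma=\Gamma^T(\operatorname{sym}R)\Gamma\succeq\Lambda^{-1}(\Lambda+3)^{-2}I\succeq\Lambda^{-5}I$ when $\|G\|\le3$, which is typical by (G2).

On a general slice, replacing $G$ by $A$ changes each of $\Gamma$ and $S\Gamma=I-R\Gamma$ by a matrix of rank at most $4\Lambda$ and norm at most $2\Lambda^2$. The traces change by at most $\Lambda^C/m$. ∎

We also need integration by parts in a form that holds with high probability. Let $\partial_{ij}=\partial/\partial G_{ij}$.

**Lemma 3.3:** Let $a,h:\mathbb R^{m\times m}\to\mathbb R^m$ be $C^1$. Suppose that, for $\|G\|\le4$, their norms are at most $\Theta$ and their derivatives in any direction $\dot G$ have norms at most $\Theta\|\dot G\|_F$. Then typically

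$$\Big|a^TGh-\frac1m\sum_{i,j}\partial_{ij}(a_ih_j)\Big|\le3\Theta^2m^{-1/4}.$$

*Proof.* Let $\chi$ equal $1$ on $[0,3]$, vanish on $[4,\infty)$ and be linear in between. The field $V(G)=\chi(\|G\|)\,ah^T$ is bounded by $L=3\Theta^2$ and is $L$-Lipschitz in the Frobenius norm. Almost everywhere, the range of $DV$ lies in $\{uh^T+av^T:u,v\in\mathbb R^m\}$, so $DV$ has at most $2m$ nonzero eigenvalues.

For $|t|\le1/(2L)$, the map $G\mapsto G+tV(G)$ is a bi-Lipschitz bijection. A change of variables gives

$$1=\mathbb E\Big[|\det(I+tDV)|\exp\big(-mt\langle G,V\rangle-\tfrac12mt^2\|V\|_F^2\big)\Big].$$

Since $|\log(1+\zeta)-\zeta|\le|\zeta|^2$ for complex $|\zeta|\le\frac12$, we have $\log|\det(I+tDV)|\ge t\operatorname{div}V-2mt^2L^2$. Thus $\Delta=\langle G,V\rangle-\frac1m\operatorname{div}V$ satisfies $\mathbb Ee^{-mt\Delta}\le e^{5mt^2L^2/2}$.

Markov's inequality with $t=\pm m^{-1/4}/(5L)$ gives $\Pr(|\Delta|>Lm^{-1/4})\le2e^{-\sqrt m/10}$. On the typical event $\|G\|<3$, the quantity to be bounded equals $|\Delta|$. ∎

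The next lemma is the main estimate. It says that the unknown parts of two regularized solutions cannot be nearly parallel unless their degrees of freedom are close.

**Lemma 3.4:** Fix a slice, two regularizers $\mathcal R,\tilde{\mathcal R}$ that are not idle on it, and unit vectors $v_1,v_2\in\mathbb R^m$. Put $z=(z_1,z_2)=\Pi x/\|\Pi x\|$, and mark the quantities belonging to $\tilde{\mathcal R}$ by tildes. Under $\nu$ the following implication typically holds. If $(R,A)$ and $(\tilde R,A)$ are regular, then for $\{i,i'\}=\{1,2\}$ we have $\|z_i\|,\|\tilde z_i\|\ge\Lambda^{-7}$ and

$$\sin^2\angle(z_i,\tilde z_i)\gtrsim\varrho(d,\tilde d)^2,\tag{8}$$

$$\|z_i\|^2-\langle v_i,z_i\rangle^2\gtrsim\omega_i^2\|z_{i'}\|^2.\tag{9}$$

If moreover $\Pi=I$ and $\mathcal R(x)=Hx-b$, then $\|z_2\|^2\approx\omega_2^2\|z_1\|^2$.

*Proof.* Regard $z$ as a function of $G$ through (4). Implicit differentiation gives $\dot x=-\Gamma\Pi S_{\dot G}\Pi x$. Hence $\dot z=-MS_{\dot G}z$ with $M=(I-zz^T)\Pi\Gamma\Pi$, that is,

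$$\dot z_1=-M_{11}\dot Gz_2+M_{12}\dot G^Tz_1,\qquad\dot z_2=-M_{21}\dot Gz_2+M_{22}\dot G^Tz_1.$$

Here $\|M\|\le\Lambda$ and $\operatorname{rank}(M-\Gamma)\le4\Lambda+1$. Also $\operatorname{rank}(A-G)\le2\Lambda$ and $\|A\Gamma_{21}\|\le1+\Lambda^2$. For a regular pair and $\|G\|\le3$, it follows that

$$\tau(M_{ii})\approx\omega_i,\qquad\tau(GM_{21})\approx\omega_1\omega_2.$$

Suppose that two vector functions have derivatives of the form $\dot a=U\dot Gr+U'\dot G^Tr'$ and $\dot h=V\dot G^Tq+V'\dot Gq'$. Direct summation gives

$$\frac1m\sum_{i,j}\partial_{ij}(a_ih_j)=\tau(U)\langle r,h\rangle+\tau(V)\langle q,a\rangle+\frac1m\big(r'^TU'h+q'^TV'a\big).$$

Apply Lemma 3.3 with $\Theta=5\Lambda$ and $h=\tilde z_2$, so that $V=\tilde M_{22}$ and $q=\tilde z_1$. For $a$ take in turn $v_1$, $z_1$ and $Gz_2$. Then $r=z_2$, and $U$ equals $0$, $-M_{11}$ and $I-GM_{21}$, respectively. With

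$$\pi_i=\langle z_i,\tilde z_i\rangle,\qquad y=Gz_2-\omega_2z_1,\qquad\tilde y=G\tilde z_2-\tilde\omega_2\tilde z_1,$$

the three results read

$$\langle v_1,\tilde y\rangle\approx0,\qquad\langle z_1,\tilde y\rangle\approx-\omega_1\pi_2,\qquad\langle Gz_2,\tilde y\rangle\approx(1-\omega_1\omega_2)\pi_2.\tag{10}$$

The last two imply $\langle y,\tilde y\rangle\approx\pi_2$. These relations also hold typically when the two regularizers are interchanged or taken to be equal.

Put $u_1=z_1+\omega_1y$. Expanding the inner product and using these relations gives

$$\langle u_1,\tilde u_1\rangle\approx\pi_1-\omega_1\tilde\omega_1\pi_2.\tag{11}$$

Exchanging the two blocks replaces $G$ by $-G^T$ and preserves all hypotheses. So $u_2=(1-\omega_1\omega_2)z_2-\omega_2G^Tz_1$ satisfies

$$\langle u_2,\tilde u_2\rangle\approx\pi_2-\omega_2\tilde\omega_2\pi_1.\tag{12}$$

For equal regularizers, (11) reads $\|u_1\|^2\approx\|z_1\|^2-\omega_1^2\|z_2\|^2$. Since $\|z\|=1$, this gives $\|z_1\|^2\gtrsim\omega_1^2/(1+\omega_1^2)$, and hence $\|z_1\|\ge\Lambda^{-7}$. By (10), $\langle v_1,z_1\rangle^2\approx\langle v_1,u_1\rangle^2\le\|u_1\|^2$, which proves (9) for $i=1$.

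Now put $X=(u_1,\omega_1u_2)$. By (7), (11) and (12),

$$\langle X,\tilde X\rangle\approx(1-d\tilde d)\pi_1,\qquad\|X\|^2\approx(1-d^2)\|z_1\|^2,\qquad\|\tilde X\|^2\approx(1-\tilde d^2)\|\tilde z_1\|^2.$$

Apply the Cauchy–Schwarz inequality and divide by $(1-d\tilde d)^2\|z_1\|^2\|\tilde z_1\|^2\ge\Lambda^{-C}$. We obtain

$$\cos^2\angle(z_1,\tilde z_1)\lesssim\frac{(1-d^2)(1-\tilde d^2)}{(1-d\tilde d)^2}=1-\varrho(d,\tilde d)^2.$$

This is (8) for $i=1$. The case $i=2$ follows by exchanging the blocks.

In the last assertion, $A=G$, $G^Tz_1=\mu^2z_2$ and $\mu^2\omega_2=1-d$. Thus $u_2=(d-\omega_1\omega_2)z_2$, so $\|u_2\|\approx0$. Relation (12) for equal regularizers finishes the proof. ∎

We can now prove the lower bound.

**Theorem 3.5:** There is an absolute constant $c>0$ such that the following holds for all sufficiently large $m$. Let $\Lambda=m^c$, fix $\mu^2\in[\Lambda^{-1},\Lambda]$ and $g\ne0$, and let $A$ have independent $N(0,1/m)$ entries. Run any black-box method of level $\Lambda$ with at most $\Lambda$ queries. Let $p$ be its number of products, and let $d_1,\dots,d_k$ be the degrees of freedom of its inner solves. With probability at least $1-\exp(-m^{1/3})$, all $d_j$ lie in $(0,1)$ and

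$$\mathrm{RES}\ \ge\ \big(1-m^{-1/10}\big)\,\delta_*^{\lceil p/2\rceil}\prod_{j=1}^k\left(\frac{|\delta_*-d_j|}{1-\delta_*d_j}-m^{-1/10}\right)_+,\tag{13}$$

where $t_+=\max(t,0)$. On the same event, every solve with floor $\gamma$ has $d_j\le\delta(\gamma)+m^{-1/10}$.

*Proof.* Fix the seed and supplement the answers as in Lemma 3.1. Stars refer to the regularizer $\mathcal R^*(x)=Hx-b$, whose solution is $x^*$. We use the following applications of the lemmas.

- Initially, apply Lemma 3.2 to $H$ and the last assertion of Lemma 3.4 to $\mathcal R^*$.
- Before each solve, apply (8) to $\mathcal R^*$ and the chosen regularizer, unless one of them is idle.
- After each solve, apply Lemma 3.2 to $R_j$ on the resulting slice. This is allowed because $R_j$ is then known.
- Before each product and before the output, apply (9) to $\mathcal R^*$, unless it is idle. For the output, choose $v_2$ so that $\Pi_2\hat f\in\mathbb Rv_2$.

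By Lemma 3.1(iii), the probability that any of these fails is at most $C\Lambda\exp(4\Lambda^4-\sqrt m/20)\le\exp(-m^{1/3})$. Assume that none fails. Then $(H,A)$ and all $(R_j,A)$ are regular, so the conclusions of Lemma 3.4 hold, and $0<d_j<1$ by (7).

Multiplying the last inequalities in (6) for $i=1,2$ gives $\beta_1\beta_2d_j\lesssim(1-d_j)^2$. The function $d\mapsto\gamma d-(1-d)^2$ vanishes at $\delta(\gamma)$ and has derivative at least $\gamma$ on $[0,1]$. Since $\beta_1\beta_2\ge\Lambda^{-2}$, we obtain $d_j\lesssim\delta(\beta_1\beta_2)$. This proves the last assertion.

For $H$ we have exactly $\omega_1^*=\mu^2\omega_2^*=1-d^*$. Hence $\mu^2d^*\approx(1-d^*)^2$, and the same argument gives

$$\omega_1^*\omega_2^*\approx d^*\approx\delta_*.\tag{14}$$

We follow the two distances

$$r_1=\operatorname{dist}(e^*,\mathcal V_1),\qquad r_2=\operatorname{dist}(f^*,\mathcal V_2).$$

Let $r_i'$ denote their values after a query, and let $\epsilon=m^{-1/5}$. A non-idle solve multiplies $r_i$ by the sine of the angle between $\Pi_ix_i^*$ and $\Pi_ix_i$. Thus (7), (8) and (14) give

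$$r_i'\ge\big(\varrho(\delta_*,d_j)-m^{-1/10}\big)_+\,r_i,\qquad i=1,2.\tag{15}$$

An idle solve also satisfies (15), because $\varrho\le1$.

The right side of (9) is at least $\Lambda^{-C}$, so its additive error can be written as a relative one. A product therefore satisfies

$$r_1'\ge(1-\epsilon)\,\omega_1^*r_2,\qquad r_2'\ge(1-\epsilon)\,\omega_2^*r_1.\tag{16}$$

In the same way, the output satisfies

$$\|\hat f-f^*\|\ge\operatorname{dist}(\Pi_2f^*,\mathbb Rv_2)\ge(1-\epsilon)\,\omega_2^*r_1.\tag{17}$$

If $\mathcal R^*$ is idle at some stage, then $r_1=r_2=0$ and these inequalities are trivial.

Initially $r_2=\|f^*\|$ and $\omega_2^*r_1\ge(1-\epsilon)\|f^*\|$. Start from (17) and apply (15) and (16) backwards through the queries. The output and the products contribute the alternating factors $\omega_2^*,\omega_1^*,\omega_2^*,\dots$, of which there are $p+1$. The chain ends at the initial $r_1$ if $p$ is even and at the initial $r_2$ if $p$ is odd. In both cases

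$$\mathrm{RES}\ge(1-\epsilon)^{p+2}(\omega_1^*\omega_2^*)^{\lceil p/2\rceil}\prod_{j=1}^k\big(\varrho(\delta_*,d_j)-m^{-1/10}\big)_+.$$

By (7) and (14), $\omega_1^*\omega_2^*\ge(1-\epsilon)\delta_*$. Since $p\le\Lambda$, this proves (13). ∎

The next theorem shows that scalar regularization matrices attain the bound.

**Theorem 3.6:** Fix $\sigma,\mu>0$, integers $p,k\ge0$ and numbers $\gamma_1,\dots,\gamma_k>\mu^2$. Fix a level $\Lambda$ at which all the matrices $\operatorname{diag}(I,\gamma_jI)$ are admissible. Consider black-box methods of this level with at most $p$ products and at most $k$ inner solves, the $j$th having floor $\gamma_j$. Let $\mathcal E$ be given by (2).

(i) Let $0<\eta<1$ and let $m$ be sufficiently large. For every such method and every $g\ne0$, there is an $A$ with $\|A\|\le\sigma$ on which $\mathrm{RES}\ge(1-\eta)\mathcal E$ with probability at least $1-\eta$.

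(ii) A deterministic method with $R_j=\operatorname{diag}(I,\gamma_jI)$ achieves $\mathrm{RES}\le2\mathcal E/(1+\mathcal E^2)$ whenever $\|A\|\le\sigma$ and $A^Tg\ne0$.

(iii) For $A=\frac\sigma2G$ and deterministic $g\ne0$, another deterministic method with these $R_j$ achieves $\mathrm{RES}\to\mathcal E$ in probability as $m\to\infty$.

*Proof.* (i) Take $A=tG$ with fixed $t<\sigma/2$. By (G2), $\|A\|\le\sigma$ with probability tending to one. Dividing each regularizer by $t$ turns the method into one for $G$, of a fixed level and with floors $\gamma_j/t^2$. Moreover, $tf^*$ is the Tikhonov solution for $G$ with parameter $\mu/t$.

The function $\varrho(a,d)$ decreases in $d$ on $[0,a]$. Hence Theorem 3.5 gives, with probability tending to one,

$$\mathrm{RES}\ge(1-o(1))\,\delta(\mu^2/t^2)^{\lceil p/2\rceil}\prod_{j=1}^k\varrho\big(\delta(\mu^2/t^2),\delta(\gamma_j/t^2)\big).$$

At $t=\sigma/2$ we have $\delta(\gamma_j/t^2)=(\sqrt{\kappa_j}-1)/(\sqrt{\kappa_j}+1)$, and likewise for $\mu^2$ and $\kappa$. Substitution shows that the right side is then $(1-o(1))\mathcal E$. Choose $t$ close to $\sigma/2$ and average over $A$ to obtain (i).

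(ii) By scaling, assume $\sigma=2$. Put $\ell=\lceil p/2\rceil$ and $N=A^TA$. Solves with right-hand sides $(g,0)$ and $(0,f_{j-1})$ produce

$$f_1=(N+\gamma_1I)^{-1}A^Tg,\qquad f_j=(N+\gamma_jI)^{-1}f_{j-1}.$$

At most $p$ products produce $N^iA^Tg$ for $0\le i<\ell$. Linear combinations of these vectors give $\hat f=r(N)A^Tg$ for every function

$$r(\lambda)=\frac{q(\lambda)}{\prod_j(\lambda+\gamma_j)},\qquad\deg q\le k+\ell-1.\tag{18}$$

Put $\lambda=2-\zeta-\zeta^{-1}$, $\delta_j=\delta(\gamma_j)$ and

$$B(\zeta)=\zeta^\ell\prod_{j=1}^k\frac{\zeta-\delta_j}{1-\delta_j\zeta}.$$

Then $\lambda+\gamma_j=(1-\delta_j\zeta)(1-\delta_j/\zeta)/\delta_j$, $B(1/\zeta)=1/B(\zeta)$ and $B(\delta_*)=\mathcal E$. Define

$$\phi(\lambda)=\frac{B(\zeta)+B(1/\zeta)}{\mathcal E+\mathcal E^{-1}}.$$

The product $\phi\prod_j(\lambda+\gamma_j)$ is a Laurent polynomial of degree at most $k+\ell$, invariant under $\zeta\mapsto1/\zeta$. It is therefore a polynomial in $\lambda$ of at most that degree. Since $\phi(-\mu^2)=1$, the function $r=(1-\phi)/(\lambda+\mu^2)$ has the form (18), and it gives $f^*-\hat f=\phi(N)f^*$. For $\lambda\in[0,4]$ we have $|\zeta|=|B(\zeta)|=1$, so $|\phi|\le2\mathcal E/(1+\mathcal E^2)$.

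(iii) Again let $\sigma=2$. By (G2), (G3) and the orthogonal invariance of $G$, every function $F$ continuous on $[0,9]$ satisfies

$$\frac{\|F(N)A^Tg\|^2}{\|g\|^2}\ \longrightarrow\ \frac1{2\pi}\int_0^4F(\lambda)^2\sqrt{\lambda(4-\lambda)}\,d\lambda\tag{19}$$

in probability. The map

$$(\mathcal Uh)(\lambda)=\frac{\zeta h(\zeta)-\zeta^{-1}h(\zeta^{-1})}{\zeta-\zeta^{-1}}$$

sends the monomials $\zeta^i$ to the Chebyshev polynomials $U_i(1-\lambda/2)$ of the second kind, which are orthonormal for the measure in (19). So $\mathcal U$ is an isometry on real power series with the $L^2$ norm of the unit circle.

For $h_*=\delta_*/(1-\delta_*\zeta)$ we have $\mathcal Uh_*=1/(\lambda+\mu^2)$. Put $h=(1-\mathcal EB)h_*$. Since $\mathcal EB(1/\delta_*)=1$, the pole at $1/\delta_*$ cancels. Thus $h$ is a polynomial of degree at most $k+\ell-1$ divided by $\prod_j(1-\delta_j\zeta)$. Clearing denominators as in (ii) shows that $r=\mathcal Uh$ has the form (18). Finally, $\|h_*-h\|=\mathcal E\|Bh_*\|=\mathcal E\|h_*\|$, and (19) gives (iii). ∎

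The case without inner solves gives the sharp constant for the problem studied in [13].

**Corollary 3.7:** Fix $\chi>1$. Suppose that a randomized algorithm uses at most $p(\varepsilon)$ products with $T$ or $T^T$. Suppose also that, for every $b$ and every square $T$ of any order with condition number at most $\chi$, it returns $y$ with $\|Ty-b\|\le\varepsilon\|b\|$ with probability at least $1/2$. Then

$$\liminf_{\varepsilon\to0}\frac{p(\varepsilon)}{\log(1/\varepsilon)}\ge\frac2{\log\frac{\chi+1}{\chi-1}}.$$

The right side is asymptotic to $\chi$ for large $\chi$. It matches the classical upper bound for conjugate gradients on the normal equations.

*Proof.* Choose $\mu$ with $1+4/\mu^2<\chi^2$, and take $T=\mu I+S_G$ and $b=(g,0)$. A product with $T$ or $T^T$ costs one product query, and the second half of $T^{-1}b$ is $f^*$.

With probability tending to one, $T$ has condition number at most $\chi$, $\|G\|\le3$ and $\|G^Tg\|\ge\|g\|/2$. Then $\|f^*\|\ge\|g\|/(2(9+\mu^2))$. Since $\|T^{-1}\|\le1/\mu$, success implies $\mathrm{RES}\le2(9+\mu^2)\varepsilon/\mu$. Letting $m\to\infty$ in Theorem 3.5 gives

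$$\delta_*^{\lceil p(\varepsilon)/2\rceil}\le2(9+\mu^2)\varepsilon/\mu.$$

Now let $\varepsilon\to0$, and then let $1+4/\mu^2\uparrow\chi^2$. ∎

**Remark 3.8:** For $p=0$ and $\gamma_j=\gamma$, the function $\phi$ in Theorem 3.6(ii) is a shifted and scaled Chebyshev polynomial in $(\lambda+\mu^2)/(\lambda+\gamma)$. The method is then the classical Chebyshev iteration with preconditioner $A^TA+\gamma I$. It needs the same inner solve per step as SRHSS with $Q=(1+\mu^2-\gamma)I$.

## IV. Numerical examples

The numbers in this section are evaluations of closed formulas. No experiments were run.

**Example 4.1:** Take $\sigma=1$, together with the values $\mu=0.0046$ and $\alpha=0.001$ from Example 4.2 of [11]. For $Q=sI$ the floor is $\gamma=1+\mu^2-s$. By [11, Theorem 3.2], the SRHSS eigenvalue belonging to a singular value near zero tends to

$$\psi_0=\Big(1-\frac{\mu^2}\gamma\Big)\Big(1-\frac{\mu^2}{\alpha+s+\mu^2}\Big).$$

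Table I gives the number of SRHSS steps that reduce this component by $10^{-6}$. It also gives the numbers of solves that are necessary and sufficient for a worst-case RES of $10^{-6}$, according to Theorem 3.6 with $p=0$.

TABLE I: Convergence factors and numbers of inner solves.

| $s$ | $\psi_0$ | SRHSS steps | Optimal factor | Necessary for any black-box method with floor $\gamma$ | Sufficient with $P=\gamma I$ |
|---|---|---|---|---|---|
| 0.9 | 0.99976 | $5.9\times10^4$ | 0.970 | 453 | 476 |
| 0.99 | 0.99787 | $6.5\times10^3$ | 0.912 | 150 | 157 |
| 0.999 | 0.97926 | $6.6\times10^2$ | 0.748 | 48 | 51 |

For $\mu^2\ll\gamma\le\frac12$, the count can thus be reduced from order $(\gamma/\mu^2)\log(1/\varepsilon)$ to order $(\sqrt\gamma/\mu)\log(1/\varepsilon)$, and no further. Recombining the scalar solves already achieves this reduction.

**Example 4.2:** Theorem 3.5 remains informative when the floor is $\mu^2$. Fix $0<\vartheta<1$, and let each $P_j$ equal $\mu^2I$ on an adaptively chosen subspace of dimension $(1-\vartheta)m$ and $I$ on its orthogonal complement. For $\|A\|\le3$,

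$$1-d_j=\tau\big[P_j(A^TA+P_j)^{-1}\big]\ge\tau\big[P_j(9I+P_j)^{-1}\big]\ge\vartheta/10.$$

Put $t_j=(1-d_j)/(1+d_j)\ge\vartheta/20$ and $t_*=(1-\delta_*)/(1+\delta_*)\le\mu/2$. Then

$$\varrho(\delta_*,d_j)=\frac{|t_j-t_*|}{t_j+t_*}\ge1-\frac{20\mu}\vartheta.$$

For fixed $\mu\le\vartheta/40$ and a large Gaussian $A$, a method using only such solves therefore needs $\Omega(\vartheta\mu^{-1}\log(1/\varepsilon))$ of them to reach $\mathrm{RES}\le\varepsilon$. Even inner problems with the exact penalty on 99% of the directions leave the same dependence on $\mu$ as plain products.

## V. Conclusion

For Gaussian matrices, the progress of an inner solve is limited by its degrees of freedom, whatever the form of its regularizer. Under prescribed floors, scalar regularization matrices attain the resulting bound, and in large dimension they are minimax optimal within a factor of two in the error. Within this class, the worst-case SRHSS iteration count can be improved by a square root of the ratio $\gamma/\mu^2$ and no more.

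The lower bound concerns black-box access and bounded, positive definite regularizers. It does not cover indefinite $P$, which Theorem 3.1 of [11] permits when $A^TA+P\succ0$. It also does not cover regularization matrices built from the entries of $A$, or methods restricted to structured blurs such as block circulant ones.

## References

[1] D. Adil, B. Bullins, A. Jambulapati and A. Sidford, "Convex optimization with $p$-norm oracles," arXiv:2410.24158, 2024.

[2] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Hoboken: Wiley, 2009.

[3] Z. Z. Bai and M. Benzi, "Regularized HSS iteration methods for saddle-point linear systems," *BIT Numer. Math.*, vol. 57, pp. 287-311, 2017.

[4] Z. Z. Bai, G. H. Golub and M. K. Ng, "Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems," *SIAM J. Matrix Anal. Appl.*, vol. 24, pp. 603-626, 2003.

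[5] B. Beckermann and L. Reichel, "Error estimates and evaluation of matrix functions via the Faber transform," *SIAM J. Numer. Anal.*, vol. 47, pp. 3849-3883, 2009.

[6] P. C. Bellec, "Out-of-sample error estimation for M-estimators with convex penalty," arXiv:2008.11840, 2020.

[7] P. C. Bellec and C.-H. Zhang, "De-biasing convex regularized estimators and interval estimation in linear models," arXiv:1912.11943, 2019.

[8] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford: Oxford University Press, 2013.

[9] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, "The gradient complexity of linear regression," *Proc. Conference on Learning Theory*, 2020.

[10] M. Celentano and A. Montanari, "CAD: Debiasing the Lasso with inaccurate covariate model," arXiv:2107.14172, 2021.

[11] J. Cui, G. Peng, Q. Lu and Z. Huang, "Special regularized HSS iteration method for Tikhonov regularization," *IAENG Int. J. Appl. Math.*, vol. 50, 2020.

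[12] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, Amsterdam: North-Holland, pp. 317-366, 2001.

[13] M. Dereziński, E. N. Epperly and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," *Proc. Conference on Learning Theory*, pp. 1737-1770, 2026; arXiv:2602.04842.

[14] X. G. Lv, T. Z. Huang, Z. B. Xu and X. L. Zhao, "A special Hermitian and skew-Hermitian splitting method for image restoration," *Appl. Math. Model.*, vol. 37, pp. 1069-1082, 2013.

[15] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, pp. 153-175, 1992.

[16] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," *Proc. International Conference on Machine Learning*, 2022.

[17] L. Pastur and M. Shcherbina, *Eigenvalue Distribution of Large Random Matrices*, Providence: American Mathematical Society, 2011.

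[18] F. Pedregosa and D. Scieur, "Acceleration through spectral density estimation," *Proc. International Conference on Machine Learning*, 2020.

[19] O. Shamir, "A simple complexity lower bound for solving $Ax=b$," arXiv:2609.10874, 2026.

[20] A. S. Üstünel and M. Zakai, *Transformation of Measure on Wiener Space*, Berlin: Springer, 2000.

[21] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *Advances in Neural Information Processing Systems*, vol. 29, 2016.
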